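# Optimal sparsity and stability of elastic-net regularization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning theory; Elastic-net regularization; Sparsity; Uniform stability; $\ell^2$-empirical covering number

**Abstract.** Sparsity and stability are commonly regarded as competing goals in regression. We determine how much of each can be achieved when learning from an infinite dictionary with capacity exponent $p$ and a target with summable coefficients. A randomized elastic net reaches error $O(\varepsilon)$ from any sample of size $m\gtrsim\varepsilon^{-1-p/2}$, selects $O(\varepsilon^{-p/2})$ features on average, and has uniform stability $O(1/(m\varepsilon))$. Each of the three orders is optimal among all algorithms, with no logarithmic gap. The key is an inequality, valid for every design, that bounds the probability of selecting a feature by the expected size of its coefficient. For deterministic algorithms a conflict does appear. For every finite dictionary we identify its size, up to logarithmic factors, with a Sidon-type dimension, and we show that the elastic net with fixed weights attains it.

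## 1. Introduction and main results

Ridge regression [1] is insensitive to single observations, but it uses every feature. The LASSO [2] discards features, but its choice among correlated ones may change abruptly with the sample. The elastic net [3] was proposed in order to have both virtues. Its quadratic term makes it uniformly stable in the sense of [4]. The same term spreads the coefficients over whole groups of correlated features, so the selected model can be very large. Xu, Caramanis and Mannor [5] proved that a class of algorithms which identify redundant features cannot be uniformly stable, and concluded that one property must be traded for the other.

The elastic net with infinitely many features was studied in [6] and by Zhao and Feng [7]. Both papers give error bounds and conditions under which the support is finite. Remarks 4 and 5 of [7] ask for other ways to characterize its sparseness and raise the question of the group effect. In this paper we ask how many features an accurate and stable algorithm needs, and whether an elastic net can manage with that number.

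Let $X$ be a separable metric space and $\{\varphi_j\}_{j\in\Gamma}$ a countable dictionary of continuous functions with $\Phi(x)=(\varphi_j(x))_{j\in\Gamma}\in\ell^2$. Put $f_\beta=\sum_j\beta_j\varphi_j$ and $B_1=\{f_\beta:\|\beta\|_1\le1\}$. For a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, let
$$\|f\|_{\mathbf x}^2=\frac1m\sum_{i=1}^mf(x_i)^2,\qquad G=\frac1m\sum_{i=1}^m\Phi(x_i)\Phi(x_i)^\top .$$

**Definition 1.** Let $\zeta>0$ and $L\ge1$, and let $U_j$, $j\in\Gamma$, be independent and uniform on $[0,1]$. The *randomly weighted elastic-net penalty* is
$$\Omega(\beta)=\sum_{j\in\Gamma}\{\eta_j|\beta_j|+\zeta\beta_j^2\},\qquad \eta_j=1+U_j^{1/L}\in[1,2].$$

For $0<b\le\infty$, let $\ell_b(t)=t^2$ if $|t|\le b$ and $\ell_b(t)=2b|t|-b^2$ otherwise. Given $\lambda>0$ and a vector $\xi\in\ell^2$, called the *tilt*, we consider
$$\beta^{\mathbf z}=\arg\min_{\beta\in\ell^2}\Big\{\frac1m\sum_{i=1}^m\ell_b(f_\beta(x_i)-y_i)-2\langle\xi,\beta\rangle+\lambda\Omega(\beta)\Big\}.\tag{1.1}$$
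We write $f_{\mathbf z}=f_{\beta^{\mathbf z}}$ and $S=\{j:\beta_j^{\mathbf z}\ne0\}$. The usual elastic net has $b=\infty$, $\xi=0$ and all $\eta_j=1$. We use the same notation for an arbitrary *algorithm*, meaning a map from a sample and an independent random seed to $\ell^2$.

The sample is drawn independently from a probability measure $\rho$ on $X\times[-1,1]$ with regression function $f_\rho$. The norm of $L^2_{\rho_X}$ is written $\|\cdot\|_\rho$. Let $\mathcal M$ be the set of all such $\rho$ with $f_\rho\in B_1$. This is Assumption 3 of [7], normalized.

**Definition 2.** The *$\ell^2$-empirical covering number* $\mathcal N_2(\mathcal F,t)$ is the supremum, over all finite sequences $\mathbf x$, of the least number of $\|\cdot\|_{\mathbf x}$-balls of radius $t$ that cover $\mathcal F$.

**Assumption 1.** We have $\sum_j\varphi_j(x)^2\le1$ for all $x$, and for some $0<p\le1$ and $c_0>0$,
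$$\log\mathcal N_2(B_1,t)\le c_0t^{-p},\qquad t>0.\tag{1.2}$$

These are the conditions of [7]. By [8, Theorem 2.6.9], (1.2) holds with $p=2V/(V+2)$ if, under every probability measure and for every $t$, at most $t^{-V}$ features have $L^2$ norm above $t$. The first condition gives this with $V=2$, so nothing is lost by taking $p\le1$.

**Definition 3** (cf. [4,9]). An algorithm is *$\gamma$-stable* if $\mathbb E\|f_{\mathbf z}-f_{\mathbf z'}\|_\infty\le\gamma$ for all $\mathbf z,\mathbf z'\in(X\times[-1,1])^m$ that differ in one observation. The two runs share their seed, and the expectation is over the seed only.

Let $\omega=(\omega_j)_{j\in\Gamma}$ be independent standard normal variables, independent of the weights. Our main result is the following.

**Theorem 1.** *Under Assumption 1 there are constants $a,C>0$, depending only on $p$ and $c_0$, with the following property. Let $0<\varepsilon\le1/2$ and $m\ge C\varepsilon^{-1-p/2}$. In (1.1) take $\lambda=\varepsilon$, $\zeta=1$, $b=6$, $L=2\log(1/\lambda)$ and*
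$$\xi=\sigma T\omega,\qquad T=(G+\lambda I)^{1/2}-\lambda^{1/2}I,\qquad\sigma=a\lambda^{(2+p)/4}.\tag{1.3}$$
*Then the algorithm is $\frac{13}{m\varepsilon}$-stable, and for every $\rho\in\mathcal M$,*
$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\varepsilon,\qquad\mathbb E|S|\le C\varepsilon^{-p/2}.$$

The operator $T$ has finite rank, so $\xi\in\ell^2$ almost surely. None of the three orders can be improved, even at the expense of the other two.

**Theorem 2.** *For each $0<p\le1$ there are a dictionary satisfying Assumption 1 and constants $c,\varepsilon_0>0$ such that the following holds. If $\varepsilon\le\varepsilon_0$ and a $\gamma$-stable algorithm satisfies $\sup_{\rho\in\mathcal M}\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le\varepsilon$, where $\gamma=\infty$ is allowed, then*
$$m\ge c\,\varepsilon^{-1-p/2},\qquad\sup_{\rho\in\mathcal M}\mathbb E|S|\ge c\,\varepsilon^{-p/2},\qquad\gamma\ge\frac1{4m\varepsilon}.$$

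**Remark 1.** In particular, one convex program attains the minimax rate $m^{-2/(2+p)}$ with $O(m^{p/(2+p)})$ features and stability $O(m^{-p/(2+p)})$. Equal weights cannot do this. Take $D=\lfloor1/\lambda\rfloor$ copies of the constant feature $D^{-1/2}$, and $y\equiv D^{-1/2}$. Assumption 1 holds for every $p$, uniformly in $D$. The usual elastic net has a nonzero solution because $2/D>\lambda$, and by symmetry it selects all $D$ copies.

The effect of the weights can be described with no assumption on the design or the noise.

**Theorem 3.** *Let $|\Gamma|=N\ge3$, $L=\log N$, $b=\infty$ and $\xi=0$. Fix any sample with real outputs. Then for every $j$,*
$$\mathbb P(j\in S)\le\frac1N+2e\log N\Big(\frac{\|\varphi_j\|_{\mathbf x}^2}{\lambda}+\zeta\Big)\mathbb E|\beta_j^{\mathbf z}|.\tag{1.4}$$
*Moreover, let $\mathrm{df}=\operatorname{tr}\{G_S(G_S+\lambda\zeta I)^{-1}\}$, where $G_S$ is the principal submatrix on $S$. Then*
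$$0\le\mathbb E|S|-\mathbb E\,\mathrm{df}\le1+2e\zeta\log N\;\mathbb E\|\beta^{\mathbf z}\|_1.\tag{1.5}$$
*Inequality (1.4) also holds for $\zeta=0$, with $\beta^{\mathbf z}$ the minimizer of least $\ell^2$ norm.*

The standard bounds on the size of the LASSO model involve the largest eigenvalue, or the largest sparse eigenvalues, of $G$ [10,11]. Random weights replace this quantity by $\log N$.

**Corollary 1.** *In Theorem 3, suppose that $\|\varphi_j\|_{\mathbf x}\le1$ for all $j$, and that $y_i=f_{\beta^*}(x_i)+e_i$, where $\beta^*$ has support $I$ of size $s$. Let*
$$\lambda\ge4\max_j\Big|\frac1m\sum_ie_i\varphi_j(x_i)\Big|,\qquad\zeta\|\beta^*\|_\infty\le\frac14,\qquad0\le\lambda\zeta\le1.$$
*Assume the compatibility condition that $\phi^2\|v_I\|_1^2\le s\|f_v\|_{\mathbf x}^2$ whenever $\|v_{I^c}\|_1\le6\|v_I\|_1$, for some $\phi>0$. Then*
$$\|f_{\mathbf z}-f_{\beta^*}\|_{\mathbf x}^2\le\frac{9\lambda^2s}{\phi^2},\qquad\mathbb E|S\setminus I|\le1+\frac{18e\,s\log N}{\phi^2}.$$

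Theorem 1 says that for each $\rho$ most seeds give a small model. One may ask for more: a single deterministic rule that is sparse and stable for all $\rho$, or a rule whose repeated runs select from one short list. A different quantity governs these requirements.

**Definition 4.** The *Sidon dimension* $d(t)$ is the largest cardinality of a set $I\subset\Gamma$ such that $\|f_\beta\|_\infty\ge t\|\beta\|_1$ for all $\beta$ supported on $I$.

**Theorem 4.** *Let $|\Gamma|=N\ge3$, $\|\varphi_j\|_\infty\le1$ for all $j$, and $0<\varepsilon\le1$. Below, $C$ is an absolute constant.*

*(a) Take $\lambda=\varepsilon/12$, $\zeta=1$, $b=\infty$, $\xi=0$ and $L=\log N$. Outside a set of probability $1/N$, every fixed choice of weights has the following property. For each $\rho\in\mathcal M$ there is a set $\Gamma_\rho$ with*
$$|\Gamma_\rho|\le C\Big\{1+d\Big(\frac{\sqrt\varepsilon}{48\log N}\Big)\Big\}\log^2\frac N\varepsilon\tag{1.6}$$
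*such that, if $0<\delta<1$ and $m\ge C\varepsilon^{-4}(\log N)^4\log(N/\delta)$, then with confidence $1-\delta$,*
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le\varepsilon\quad\text{and}\quad S\subset\Gamma_\rho.\tag{1.7}$$
*The resulting deterministic algorithm is $4N/(m\lambda^2)$-stable.*

*(b) Suppose that some algorithm, at some sample size, satisfies (1.7) with confidence $3/4$ for every $\rho\in\mathcal M$, with nonrandom sets $\Gamma_\rho$ of size at most $k$. Then $k\ge d(3\sqrt\varepsilon)/3$.*

*(c) There is $\kappa>0$, depending only on the dictionary, with the following property. Suppose that a deterministic algorithm is $\gamma$-stable with $\gamma<\kappa\sqrt{\varepsilon/m}$, and that for every $\rho\in\mathcal M$, with confidence $3/4$, it has $\|f_{\mathbf z}-f_\rho\|_\rho^2\le\varepsilon$ and $|S|\le k$. Then $k\ge d(3\sqrt\varepsilon)/2$.*

**Corollary 2.** *Under Assumption 1, $d(t)\le Ct^{-2p/(2-p)}$ with $C=C(p,c_0)$. The first $N$ features of the dictionary of Theorem 2 have $d(t)\ge\min\{N,\lfloor t^{-2p/(2-p)}\rfloor\}$. Hence the worst-case number of features in Theorem 4 is $\varepsilon^{-p/(2-p)}$, up to a factor $O(\log^4(N/\varepsilon))$.*

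The contributions of the paper are thus the following.

- The attainable combinations of sample size, error, sparsity and stability are determined up to constants.
- The support of the randomly weighted elastic net and LASSO is bounded on every design.
- The cost of deterministic stability, and of reproducible selection, is characterized for every finite dictionary up to logarithmic factors.

Section 2 estimates the support, and Section 3 estimates the error and the stability. Section 4 treats fixed weights. The main results are proved and compared with earlier work in Section 5.

## 2. Support analysis and estimation

In this section the sample is fixed and $\zeta>0$. Put $A_S=G_S+\lambda\zeta I$. We start from the decomposition
$$|S|=\operatorname{tr}(G_SA_S^{-1})+\lambda\zeta\operatorname{tr}A_S^{-1}.\tag{2.1}$$
The weights will control the second term, and the tilt will control the first.

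### 2.1. Dependence of the solution on the parameters

Let $g\in\ell^2$ be $-1/\lambda$ times the gradient at $\beta^{\mathbf z}$ of the first two terms of (1.1). The minimizer is characterized by
$$g_j=\eta_j\operatorname{sgn}\beta_j^{\mathbf z}+2\zeta\beta_j^{\mathbf z}\quad(j\in S),\qquad|g_j|\le\eta_j\quad(j\notin S).\tag{2.2}$$
In particular $S$ is finite. By strong convexity, if $v$ is a subgradient of the objective at a point $\beta$, then
$$\|\beta-\beta^{\mathbf z}\|_2\le\|v\|_2/(2\lambda\zeta).\tag{2.3}$$

**Lemma 1.** *Let one weight vary in $(1,2)$, or let $\xi$ vary in a finite-dimensional subspace. Then $\beta^{\mathbf z}$ is a Lipschitz function of this parameter. Almost every parameter value has a neighbourhood on which the signs of $\beta^{\mathbf z}$ are constant and*
$$\beta_S^{\mathbf z}=B\Big(v_0+\xi_S-\frac\lambda2(\eta_j\operatorname{sgn}\beta_j^{\mathbf z})_{j\in S}\Big),$$
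*where $v_0$ and $B$ are constant and $B\succeq A_S^{-1}$.*

**Proof.** The Lipschitz property follows from (2.3). Call the *pattern* of a solution its sign vector, together with the information of which of $(-\infty,-b)$, $[-b,b]$ and $(b,\infty)$ contains each residual. There are countably many patterns.

For a given pattern, (2.2) is a system of linear equations and inequalities in the solution and the parameter. Hence the parameter values producing that pattern form a convex set. Boundaries of convex sets are null, so almost every value is interior to its set.

Solving the equations in (2.2) gives the formula with $B=(\widetilde G_S+\lambda\zeta I)^{-1}$. Here $\widetilde G$ is the part of the sum defining $G$ that comes from residuals in $[-b,b]$. Since $\widetilde G\preceq G$, we have $B\succeq A_S^{-1}$. □

### 2.2. Estimates involving the weights

**Proposition 1.** *For fixed $\xi$ and every $j$,*
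$$\mathbb E\big[\mathbf 1\{j\in S,\ U_j\ge e^{-L}\}\,(A_S^{-1})_{jj}\big]\le\frac{2eL}{\lambda}\,\mathbb E|\beta_j^{\mathbf z}|.\tag{2.4}$$
*If a finite set $\Gamma_0$ contains $S$ for all choices of the weights, then*
$$\lambda\zeta\,\mathbb E\operatorname{tr}A_S^{-1}\le|\Gamma_0|e^{-L}+2eL\zeta\,\mathbb E\|\beta^{\mathbf z}\|_1.\tag{2.5}$$

**Proof.** Fix the other weights, and let $h(u)$ be the value of $|\beta_j^{\mathbf z}|$ when $U_j=u$. By Lemma 1, $h$ is absolutely continuous, and for almost every $u$,
$$-u\,h'(u)\ge\frac{\lambda}{2L}\,u^{1/L}\,\mathbf 1\{j\in S\}\,(A_S^{-1})_{jj}.$$
On the other hand,
$$-\int_0^1u\,h'(u)\,du=\int_0^1h(u)\,du-h(1)\le\int_0^1h(u)\,du.$$
Since $u^{1/L}\ge1/e$ for $u\ge e^{-L}$, this proves (2.4). For (2.5), sum over $j\in\Gamma_0$ and use $\lambda\zeta(A_S^{-1})_{jj}\le1$ when $U_j<e^{-L}$. □

### 2.3. Estimates involving the tilt

The next argument is the one used to compute degrees of freedom in [12,13].

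**Proposition 2.** *Fix the weights and let $\xi$ be given by (1.3). Then*
$$\sigma^2\,\mathbb E\operatorname{tr}\{(T^2)_SA_S^{-1}\}\le\mathbb E\langle\xi,\beta^{\mathbf z}\rangle.$$

**Proof.** The vector $\xi$ is Gaussian on the finite-dimensional range of $T$, with covariance $\sigma^2T^2$. By Lemma 1 and Gaussian integration by parts,
$$\mathbb E\langle\xi,\beta^{\mathbf z}\rangle=\sigma^2\,\mathbb E\operatorname{tr}\{(T^2)_SB\}.$$
The claim follows from $B\succeq A_S^{-1}$ and $(T^2)_S\succeq0$. □

## 3. Error and stability estimates with infinite features

Throughout this section Assumption 1 holds, the parameters are those of Theorem 1 with $a\le1/60$, and constants depend only on $p$ and $c_0$. From $G=T^2+2\sqrt\lambda\,T$ we get
$$T^2\preceq G\preceq2T^2+\lambda I.\tag{3.1}$$
Put $K=12+2\|\xi\|_2$. Given the sample, $\xi$ is Gaussian with $\mathbb E\|\xi\|_2^2\le\operatorname{tr}G\le1$. Hence $\mathbb EK^4\le C$. We begin with rough bounds.

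**Lemma 2.** *For all weights, $S$ lies in the set*
$$\Gamma_0=\{j:12\|\varphi_j\|_{\mathbf x}+2|\xi_j|\ge\lambda\}.$$
*Each of $|\Gamma_0|$, $\|\beta^{\mathbf z}\|_1$ and $\|\beta^{\mathbf z}\|_2^2$ is at most $K^2/\lambda^2$.*

**Proof.** Since $|\ell_6'|\le12$, (2.2) gives
$$\lambda(1+2|\beta_j^{\mathbf z}|)\le12\|\varphi_j\|_{\mathbf x}+2|\xi_j|,\qquad j\in S.$$
The sequence on the right, taken over all $j\in\Gamma$, has $\ell^2$ norm at most $K$. □

To sharpen these bounds we use the following case of an inequality from [14], which is restated in [7, Lemma 2].

**Lemma 3.** *Let $\mathcal F$ be a class of functions of $z=(x,y)$ such that $\|h\|_\infty\le R$ and $\mathbb Eh^2\le R\,\mathbb Eh$ for all $h\in\mathcal F$, and $\log\mathcal N_2(\mathcal F,t)\le c_1t^{-p}$ for all $t>0$. For every $u>0$, with probability at least $1-e^{-u}$, all $h\in\mathcal F$ satisfy*
$$\frac12\mathbb Eh\le\frac1m\sum_{i=1}^mh(z_i)+c_pR^{\frac{2-p}{2+p}}\Big(\frac{c_1}m\Big)^{\frac2{2+p}}+\frac{20Ru}m,$$
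*where $c_p$ depends only on $p$.*

**Proposition 3.** *If $a$ is small enough and $m\ge C\lambda^{-1-p/2}$, then for every $\rho\in\mathcal M$,*
$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\lambda,\qquad\mathbb E\|\beta^{\mathbf z}\|_1\le C,\qquad\mathbb E\langle\xi,\beta^{\mathbf z}\rangle\le C\lambda.$$

**Proof.** Write $f_\rho=f_{\beta^*}$ with $\|\beta^*\|_1\le1$, so that $\Omega(\beta^*)\le3$. Let $J$ be the objective (1.1) without the tilt, and let $\beta^0$ be its minimizer. On the ball $\|\beta\|_1\le5$ all residuals lie in $[-6,6]$, so the loss is quadratic there.

Apply Lemma 3 to the functions $(y-f_\beta(x))^2-(y-f_\rho(x))^2$ with $\|\beta\|_1\le5$. We may take $R=64$, $c_1=60^pc_0$ and $u=\lambda^{-p/2}$. By the condition on $m$, the last two terms in the lemma total at most $\lambda/2$. Hence, with probability at least $1-\exp(-\lambda^{-p/2})$,
$$\|f_\beta-f_\rho\|_\rho^2+2\lambda\|\beta\|_1\le2\{J(\beta)-J(\beta^*)\}+7\lambda\qquad\text{whenever }\|\beta\|_1\le5.\tag{3.2}$$

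Next let
$$W=\sup\{\langle\xi,v\rangle:\|v\|_1\le1,\ \|f_v\|_{\mathbf x}\le\sqrt\lambda\}.$$
Given the sample, $\langle\xi,v\rangle$ has standard deviation at most $\sigma\|f_v\|_{\mathbf x}$, by (3.1). Dudley's entropy bound [15] gives
$$\mathbb E_\omega W\le C\sigma\int_0^{\sqrt\lambda}t^{-p/2}\,dt\le C'a\lambda.$$
This is at most $\lambda/40$ for small $a$. Gaussian concentration, with variance at most $\sigma^2\lambda$, then yields
$$\mathbb P(W>\lambda/20)\le\exp\{-\lambda^{-p/2}/(3200a^2)\}\le\exp(-\lambda^{-p/2}).$$

Suppose that (3.2) holds and $W\le\lambda/20$. On the segment from $\beta^*$ to $\beta^0$ we have $J\le J(\beta^*)$. By (3.2), no point of this segment has $\ell^1$ norm in $(3.5,5]$. Thus $\|\beta^0\|_1\le3.5$.

Now take a point $\beta$ with $\|\beta\|_1\le5$ on the segment from $\beta^0$ to $\beta^{\mathbf z}$. Put $v=\beta-\beta^0$ and $Q=J(\beta)-J(\beta^0)$. The function $J(\beta)-\|f_\beta\|_{\mathbf x}^2$ is convex on the ball, and $\beta^0$ minimizes $J$, so $\|f_v\|_{\mathbf x}^2\le Q$. Convexity of the tilted objective and the definition of $W$ give
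$$Q\le2\langle\xi,v\rangle\le\frac\lambda{10}\max\big\{8.5,\sqrt{Q/\lambda}\big\}.$$
Therefore $Q\le\lambda$ and $\langle\xi,v\rangle\le\lambda/2$. Since $J(\beta)-J(\beta^*)\le Q$, (3.2) gives $\|\beta\|_1\le4.5$. So the segment cannot leave the ball, and we may take $\beta=\beta^{\mathbf z}$:
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le9\lambda,\qquad\|\beta^{\mathbf z}\|_1\le4.5,\qquad\langle\xi,\beta^{\mathbf z}-\beta^0\rangle\le\lambda/2.$$

On the complementary event, Lemma 2, applied with and without the tilt, bounds each of these three quantities by $4K^2/\lambda^2$. By the Cauchy–Schwarz inequality, that event contributes at most
$$C\lambda^{-2}\exp(-\lambda^{-p/2}/2)\le C'\lambda$$
to each expectation. Finally $\mathbb E\langle\xi,\beta^0\rangle=0$, because $\beta^0$ does not depend on $\omega$. □

The particular form of $T$ matters for stability: its dependence on one observation is of order $1/m$.

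**Proposition 4.** *The algorithm is $13/(m\lambda)$-stable.*

**Proof.** Let primes refer to a sample differing in one observation. Then $\|G-G'\|_{\mathrm{HS}}\le2/m$. The function $h(t)=\sqrt{t+\lambda}-\sqrt\lambda$ is $1/(2\sqrt\lambda)$-Lipschitz on $[0,\infty)$. Take orthonormal eigensystems $(\mu_k,u_k)$ of $G$ and $(\mu_l',u_l')$ of $G'$ on the sum of their ranges. Then
$$\|T-T'\|_{\mathrm{HS}}^2=\sum_{k,l}\{h(\mu_k)-h(\mu_l')\}^2\langle u_k,u_l'\rangle^2\le\frac{\|G-G'\|_{\mathrm{HS}}^2}{4\lambda}.$$
Hence $\mathbb E\|\xi-\xi'\|_2\le\sigma/(m\sqrt\lambda)\le1/m$.

The primed objective has a subgradient at $\beta^{\mathbf z}$ of norm at most $24/m+2\|\xi-\xi'\|_2$. Now use (2.3) and $\|f_v\|_\infty\le\|v\|_2$. □

## 4. Elastic-net learning with fixed weights

We now work in the setting of Theorem 4. Put $\tau=1/L=1/\log N$. Constants in this section are absolute.

### 4.1. One choice of weights for all distributions

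The next lemma says that the constraints in (2.2) which are nearly active cannot greatly outnumber those which are active by a margin. The mechanism is that of the exponential shifts in [16], here made uniform over a set of vectors.

**Lemma 4.** *Let $\mathcal G\subset\mathbb R^N$ have a $\tau$-net of cardinality at most $e^H$ in the maximum norm. With probability at least $1-1/N$, every $g\in\mathcal G$ satisfies*
$$\#\{j:|g_j|\ge\eta_j-\tau\}\le C\big(\#\{j:|g_j|>\eta_j+\tau\}+H+\log N\big).$$

**Proof.** The distribution function of $\eta_j-1$ is $F(t)=\min\{1,t_+^L\}$. For $t\ge1/e$ we have $F(t+4\tau)\le e^{4e}F(t)$. Since $F(1/e)=1/N$, monotonicity gives
$$F(t+4\tau)\le e^{4e}\{F(t)+1/N\},\qquad t\in\mathbb R.$$
For a point $v$ of the net, let
$$n_+=\#\{j:\eta_j\le|v_j|+2\tau\},\qquad n_-=\#\{j:\eta_j<|v_j|-2\tau\}.$$
Then $\mathbb En_+\le e^{4e}(\mathbb En_-+1)$. Both counts are sums of independent indicators, so
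$$\mathbb Ee^{n_+}\le e^{2\mathbb En_+},\qquad\mathbb Ee^{-n_-}\le e^{-\mathbb En_-/2}.$$
With probability at least $1-2e^{-u}$ we therefore have $n_+\le2\mathbb En_++u$ and $\mathbb En_-\le2n_-+2u$. Take $u=H+\log(2N)$ and a union bound over the net.

If $\|g-v\|_\infty\le\tau$, the first count in the statement is at most $n_+$ and the second is at least $n_-$. □

Let $\mathcal C=\{v\in\mathbb R^N:|\langle v,\beta\rangle|\le\|f_\beta\|_\infty\text{ for all }\beta\}$. This is a symmetric convex subset of $[-1,1]^N$.

**Lemma 5.** *For $0<t\le1$, the set $\mathcal C$ has a $t$-net in the maximum norm whose log-cardinality is at most $C\{1+d(t/4)\}\log^2(2N/t)$.*

**Proof.** By [17], the bound holds for any subset of $[-1,1]^N$ if $d(t/4)$ is replaced by the largest size of a shattered set $I$. Here *shattered* means that there are levels $h_j$ such that every $\theta\in\{\pm1\}^I$ admits a member $v^\theta$ with $\theta_j(v_j^\theta-h_j)\ge t/4$ on $I$.

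For such a set, $v=(v^\theta-v^{-\theta})/2$ belongs to $\mathcal C$ and has $\theta_jv_j\ge t/4$ on $I$. Choosing $\theta$ to match the signs of $\beta$ gives $\|f_\beta\|_\infty\ge t\|\beta\|_1/4$ for every $\beta$ supported on $I$. Hence $|I|\le d(t/4)$. □

For $\rho\in\mathcal M$, let $\bar\beta$ minimize $J_\rho(\beta)=\|f_\beta-f_\rho\|_\rho^2+\lambda\Omega(\beta)$, and put
$$\bar g_j=\frac2\lambda\langle f_\rho-f_{\bar\beta},\varphi_j\rangle_\rho,\qquad\Gamma_\rho=\{j:|\bar g_j|\ge\eta_j-\tau\}.$$

**Proposition 5.** *With probability at least $1-1/N$, (1.6) holds for all $\rho\in\mathcal M$ simultaneously.*

**Proof.** Since $J_\rho(\bar\beta)\le3\lambda$, we have
$$\|f_{\bar\beta}-f_\rho\|_\rho\le\sqrt\varepsilon/2,\qquad\|\bar\beta\|_1\le3.\tag{4.1}$$
Thus $\bar g\in\mathcal G:=12\varepsilon^{-1/2}\mathcal C$, and this set depends on neither $\rho$ nor the weights.

The pair $(\bar\beta,\bar g)$ satisfies (2.2). So $|\bar g_j|>\eta_j+\tau$ forces $2|\bar\beta_j|>\tau$, which happens for at most $6\log N$ indices. Apply Lemma 4, using Lemma 5 with $t=\tau\sqrt\varepsilon/12$. □

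### 4.2. A sphere of distributions

For the lower bounds we apply the Borsuk–Ulam theorem to a family of distributions, following the approach of [18] to classification.

**Lemma 6.** *Let $t=3\sqrt\varepsilon$ and $d=d(t)\ge1$. There are a sphere $\Sigma\subset B_1$ about the origin of a $d$-dimensional normed space, and measures $\rho_f\in\mathcal M$ for $f\in\Sigma$, with the following properties.*

1. *The measures are supported on a common finite set and depend continuously on $f$.*
2. *The measure $\rho_f$ has regression function $f$.*
3. *Its marginal $\mu_f$ satisfies $\mu_f=\mu_{-f}$ and $\|f\|_{L^2(\mu_f)}\ge t/2$.*

**Proof.** Take $I$ as in Definition 4, and let $\Sigma$ consist of the functions in the span of $\{\varphi_j\}_{j\in I}$ with $\|f\|_\infty=t$. Then $\Sigma\subset B_1$. By compactness there is a finite set $X_0$ with $\max_{X_0}|f|>t/2$ for all $f\in\Sigma$. Let $\mu_f(x)$ be proportional to $(|f(x)|-t/2)_+$ on $X_0$, and let $y\in\{\pm1\}$ have conditional mean $f(x)$. □

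## 5. Proofs of main results and discussion

### 5.1. Proofs of main results

**Proof of Theorem 1.** The error and stability bounds are Propositions 3 and 4. By (2.1) and (3.1),
$$|S|\le2\operatorname{tr}\{(T^2)_SA_S^{-1}\}+2\lambda\operatorname{tr}A_S^{-1}.$$
Apply Proposition 2 to the first term. To the second apply (2.5), with the set $\Gamma_0$ of Lemma 2 and $e^{-L}=\lambda^2$. This gives
$$\mathbb E|S|\le\frac2{\sigma^2}\,\mathbb E\langle\xi,\beta^{\mathbf z}\rangle+2\,\mathbb EK^2+4eL\,\mathbb E\|\beta^{\mathbf z}\|_1.$$
By Proposition 3, the right side is at most $C\{\lambda^{-p/2}+1+\log(1/\lambda)\}\le C'\lambda^{-p/2}$. □

**Proof of Theorem 2.** Let
$$X=\{x\in\ell^2:\|x\|_2\le1,\ |x_j|\le j^{1/2-1/p}\text{ for all }j\ge1\},\qquad\varphi_j(x)=x_j.$$
The criterion stated after Assumption 1 applies with $V=2p/(2-p)$, so Assumption 1 holds. For each $D$, the set $X$ contains the cube $D^{1/2-1/p}\{\pm1\}^D$ in the first $D$ coordinates.

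Take $D=\lfloor(32\varepsilon)^{-p/2}\rfloor$, which is at least $16$ if $\varepsilon_0$ is small. Let $x$ be uniform on this cube, and let $y\in\{\pm1\}$ have conditional mean $f_{\beta^*}(x)$, where $\beta^*\in\{\pm1/D\}^D$. The features are orthogonal, so
$$\|f_{\mathbf z}-f_{\beta^*}\|_\rho^2\ge(1-|S|/D)\,D^{-2/p}.$$
Since $\varepsilon\le D^{-2/p}/32$, this gives $\mathbb E|S|\ge31D/32$.

By the Varshamov–Gilbert bound, there are at least $e^{D/8}$ choices of $\beta^*$ that pairwise differ in at least $D/4$ coordinates. The corresponding functions have squared distances at least $D^{-2/p}$. By Markov's inequality, the one nearest to $f_{\mathbf z}$ is correct with probability at least $7/8$. The Kullback–Leibler divergence of one observation from the law with regression function zero is at most $\|f_{\beta^*}\|_\rho^2=D^{-2/p}$. Fano's inequality gives
$$7D/64\le mD^{-2/p}+\log2,$$
and hence $m\ge D^{1+2/p}/16$.

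Finally, let $x$ be the first unit vector $u$ with probability $4\varepsilon$, and zero otherwise. Consider the two laws $y=\varphi_1(x)$ and $y=-\varphi_1(x)$. Accuracy forces $\mathbb Ef_{\mathbf z}(u)\ge1/2$ under the first and $\mathbb Ef_{\mathbf z}(u)\le-1/2$ under the second. Two samples with the same inputs differ in $4\varepsilon m$ observations on average. Changing these one at a time gives $1\le4\varepsilon m\gamma$. □

**Proof of Theorem 3.** For $j\in S$,
$$(A_S^{-1})_{jj}\ge\frac1{(A_S)_{jj}}=\frac1{\|\varphi_j\|_{\mathbf x}^2+\lambda\zeta}.$$
So (2.4) gives (1.4). Inequality (1.5) follows from (2.1) and (2.5) with $\Gamma_0=\Gamma$.

As $\zeta\downarrow0$, the solutions converge to the minimizer of least $\ell^2$ norm for $\zeta=0$. They are bounded uniformly in the weights, and the indicator of $\beta_j\ne0$ is lower semicontinuous. Fatou's lemma and dominated convergence extend (1.4) to this case. □

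**Proof of Corollary 1.** Let $v=\beta^{\mathbf z}-\beta^*$. The hypotheses give
$$\Omega(\beta^*)-\Omega(\beta^{\mathbf z})\le\tfrac52\|v_I\|_1-\|v_{I^c}\|_1.$$
Comparing the objective at $\beta^{\mathbf z}$ and at $\beta^*$, we obtain
$$\|f_v\|_{\mathbf x}^2+\frac\lambda2\|v_{I^c}\|_1\le3\lambda\|v_I\|_1.$$
The compatibility condition therefore applies, and bounds the right side by $3\lambda\sqrt s\,\|f_v\|_{\mathbf x}/\phi$. This gives the error bound, and also $\|v_{I^c}\|_1\le9\lambda s/(2\phi^2)$ for all weights. Now sum (1.4) over $j\notin I$. □

**Proof of Theorem 4.** (a) Fix weights for which the conclusion of Proposition 5 holds. Let $\Delta$ be the largest deviation between empirical and true means among the functions $y\varphi_j$ and $\varphi_j\varphi_l$. By Hoeffding's inequality and the condition on $m$, with confidence $1-\delta$,
$$\Delta\le(\lambda\tau/24)^2.$$
In particular $48\Delta<\lambda$.

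On the ball $\|\beta\|_1\le4$, the empirical objective differs from $J_\rho$ by a constant plus an error of at most $24\Delta$. Every point of this ball on the segment from $\bar\beta$ to $\beta^{\mathbf z}$ therefore satisfies
$$\lambda\|\beta\|_1\le J_\rho(\beta)\le J_\rho(\bar\beta)+48\Delta<4\lambda.$$
Hence $\|\beta^{\mathbf z}\|_1<4$, and
$$\|f_{\mathbf z}-f_{\bar\beta}\|_\rho^2\le J_\rho(\beta^{\mathbf z})-J_\rho(\bar\beta)\le48\Delta.$$
With (4.1) this proves the error bound. Moreover,
$$\|g-\bar g\|_\infty\le\frac2\lambda\big(5\Delta+\sqrt{48\Delta}\big)\le\tau.$$
Since $|g_j|\ge\eta_j$ on $S$, we get $S\subset\Gamma_\rho$.

For every sample, $\|\beta^{\mathbf z}\|_1\le1/\lambda$. Replacing one observation changes the gradient at $\beta^{\mathbf z}$ by at most $8\sqrt N/(m\lambda)$. Stability follows from (2.3) and $\|f_v\|_\infty\le\sqrt N\|v\|_2$.

(b) We may assume $d\ge1$ and use Lemma 6. Put $c_j(f)=\langle\varphi_j,f\rangle_{L^2(\mu_f)}$, which is continuous and odd in $f$. If $\|f_\beta-f\|_{L^2(\mu_f)}\le\sqrt\varepsilon=t/3$, then
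$$\sum_j\beta_jc_j(f)=\langle f_\beta,f\rangle_{L^2(\mu_f)}\ge t^2/12.$$
In particular $k\ge1$. Define
$$w_j(f)=\mathbb E_{\rho_f}\frac{(\beta_j^{\mathbf z}c_j(f))_+}{\max\{t^2/12,\ \sum_l(\beta_l^{\mathbf z}c_l(f))_+\}},\qquad H_j(f)=w_j(f)+w_j(-f),$$
where the expectation includes the seed. The function $H_j$ is continuous and even, and it vanishes where $c_j$ does.

We have $\sum_jH_j(f)\le2$. The sum over $\Gamma_{\rho_f}\cup\Gamma_{\rho_{-f}}$, a set of at most $2k$ indices, is at least $3/2$. So the largest $H_j(f)$ is at least $3/(4k)$.

If $N\le3k$ there is nothing to prove. Otherwise let $h(f)$ be the $(3k+1)$th largest $H_j(f)$. Then $h(f)\le2/(3k+1)<3/(4k)$. Thus
$$F(f)=\big(\operatorname{sgn}c_j(f)\,(H_j(f)-h(f))_+\big)_{j\le N}$$
is continuous and odd, never vanishes, and has at most $3k$ nonzero entries.

Multiply $F$ by a $3k\times N$ Vandermonde matrix with distinct nodes, any $3k$ columns of which are independent. We obtain an odd continuous map $\Sigma\to\mathbb R^{3k}\setminus\{0\}$. The Borsuk–Ulam theorem gives $3k\ge d$.

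(c) Suppose that $2k<d$. As in (b), $k\ge1$. A generic linear map $P$ from the span of the dictionary to $\mathbb R^{2k}$ is injective on each of the finitely many subspaces spanned by $2k$ features. After scaling, $\|Ph\|_2\le\|h\|_\infty$ for all $h$, and $\|Ph\|_2\ge2\kappa\|h\|_\infty$ on those subspaces. One constant $\kappa>0$ serves all $k\le N/2$.

The map $f\mapsto\mathbb E_{\rho_f}Pf_{\mathbf z}$ is continuous on $\Sigma$. By the Borsuk–Ulam theorem it takes the same value $v$ at some pair $f,-f$. Under either law, the Efron–Stein inequality [15] gives
$$\mathbb E\|Pf_{\mathbf z}-v\|_2^2\le m\gamma^2/2.$$
So $\|Pf_{\mathbf z}-v\|_2\le\gamma\sqrt m$ with probability at least $1/2$. Hence there are outputs $h_+$ and $h_-$, each using at most $k$ features, such that
$$\|h_\pm\mp f\|_{L^2(\mu_f)}\le\sqrt\varepsilon,\qquad\|Ph_\pm-v\|_2\le\gamma\sqrt m.$$
The first inequality gives $\|h_+-h_-\|_\infty\ge t-2\sqrt\varepsilon=\sqrt\varepsilon$. The second then gives $2\kappa\sqrt\varepsilon\le2\gamma\sqrt m$, contrary to the hypothesis. □

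**Proof of Corollary 2.** Let $I$ be a finite set as in Definition 4, with $|I|=d$. By the Kiefer–Wolfowitz theorem [19] and rational approximation, there is a finite sequence $\mathbf x$ such that $\|f\|_\infty\le2\sqrt d\,\|f\|_{\mathbf x}$ on the span of $\{\varphi_j\}_{j\in I}$.

Hence $B_1$ contains a $d$-dimensional $\|\cdot\|_{\mathbf x}$-ball of radius $t/(2\sqrt d)$. Covering it at half that radius takes at least $2^d$ balls, so
$$d\log2\le c_0(4\sqrt d/t)^p.$$
This is the upper bound. The cubes in the proof of Theorem 2 show that $d(D^{1/2-1/p})\ge D$ for $D\le N$, which is the lower bound. The last assertion follows from Theorem 4, since $2p/(2-p)\le2$. □

### 5.2. Sparsity, stability and the role of $\zeta$

With equal weights, any positive $\zeta$ forces every copy of a selected feature into the model. With random weights, (1.5) shows that the model exceeds its degrees of freedom, on average, by at most $1+O(\zeta\log N\,\mathbb E\|\beta^{\mathbf z}\|_1)$. The strong convexity in (2.3) is unchanged. Thus $\zeta$ provides stability at a small additive cost in sparsity.

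For the LASSO with Gaussian noise and a design of full column rank, the expected model size equals the degrees of freedom [12]. The trace formula for the elastic net can be found in [13]. These formulas leave the second term of (2.1) uncontrolled, and Proposition 1 supplies that control. Greedy algorithms [20] produce sparse models without assumptions on correlations, but their selection steps are discontinuous. Stable approximation at the entropy rate is constructed in [21], with abstract parameters in place of dictionary elements. We know of no earlier algorithm that meets the three bounds of Theorem 2 together.

Random penalty weights were introduced by Meinshausen and Bühlmann [22], who used them for consistent selection under a sparse eigenvalue condition. Random linear terms are used for differential privacy in [23], and for reaching faces of small dimension in discrepancy theory in [24]. What is added here is the integration by parts in the weights, and a tilt whose covariance is large enough for (3.1) yet stable enough for Proposition 4.

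The impossibility theorem of [5] concerns a particular class of algorithms. Theorem 4 is quantitative and has a converse. For the coordinate functions on $\{\pm1\}^N$ we have $d(1)=N$. So at error $1/9$, every deterministic algorithm with stability $o(m^{-1/2})$ eventually needs $N/2$ features. For indicators of half-lines, alternating coefficients show that $d(t)\le1/t$, so $\varepsilon^{-1/2}$ features suffice up to logarithmic factors. Topological lower bounds for lists of classifiers, including one in terms of the dual VC dimension, are proved in [18], and sharp list-size bounds for VC classes appear in [25]. Limits on the stability of feature selection based on hypothesis testing are given in [26].

We close with two remarks.

**Remark 2.** The weights break the group effect in each run but keep it in distribution: by symmetry, identical features have identically distributed coefficients. Remark 1 shows that requiring equal coefficients in every run is incompatible with the sparsity of Theorem 1.

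**Remark 3.** Theorems 1 and 2 concern targets with summable coefficients. We make no optimality claim under the weaker Assumption 2 of [7]. We also do not know the exact logarithmic factors in Theorem 4, and its sample size has not been optimized.
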